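# Optimally Normalized Ergodic Sources Never Strictly Violate the Stability Condition of Information-Theoretic Blind Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convolutive mixtures are often separated by minimizing an index built from the one-sample entropies or log-likelihoods of the outputs. For nonlinear sources, Ohata and Matsuoka gave the stability condition $\gamma_i(f)\gamma_j(f)>1$, where $\gamma_i$ is the spectrum of the $i$th normalized source multiplied by a curvature constant. This paper treats ergodic sources with log-integrable spectral densities and two-sided filters of unrestricted length. It shows that the definition of the desired separator already forces $\gamma_i(f)\ge1$ for each source and almost every frequency. The entropy index needs only finite variances; the likelihood index needs a smooth model of polynomial growth and finite moments. Under a fourth-moment bound and finite curvature constants, a desired separator is therefore a local minimum, except possibly when two sources reach the value one at a common frequency. A global inequality is also proved, which holds even when no desired separator exists. Examples show that neither ergodicity nor the exception can be dropped.**

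***Index Terms*—Blind source separation, convolutive mixture, ergodic process, mutual information, stability analysis.**

## I. Introduction

Blind source separation (BSS) recovers independent signals from mixtures whose coefficients are unknown. For convolutive mixtures, the mutual information of the output time series is hard to evaluate. Many algorithms therefore minimize simpler indices that involve only the one-sample distribution of each output. These indices were designed for *linear* sources, that is, filtered i.i.d. sequences. Their stability is well understood for instantaneous mixtures [2]–[4] and for convolutive mixtures of linear sources [5], [6].

Ohata and Matsuoka [1] studied the same indices for nonlinear sources. They defined the *desired separator* as the best one among the separators with independent outputs. Their main result [1, Theorems 3 and 4] states that it is a local minimum of the index if and only if

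$$\kappa_i\kappa_j\Phi_i(f)\Phi_j(f)>1\qquad\text{for all } i\ne j \text{ and all } f. \tag{1}$$

Here $\Phi_i$ is the spectrum of the $i$th output, and $\kappa_i>0$ is a Fisher information or its analog for a fixed source model. They inferred that the desired separator becomes unstable when the sources are far from linear.

This paper asks whether the left side of (1) can really fall below one. For ergodic sources and filters of unrestricted length, it cannot. Under the assumptions of Section II, we prove the following.

1. A desired separator satisfies $\kappa_i\Phi_i(f)\ge1$ for each source separately and almost every $f$. For the entropy index and the quartic likelihood index, any violation at another separating filter is bounded by that filter's suboptimality (Theorem 2).
2. Under a fourth-moment bound and with finite $\kappa_i$, a desired separator is a local minimum unless two sources are tied at the value one. For smooth indices, a tie is impossible if all but one of the single-channel minima have a positive margin (Theorems 3 and 4).
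3. If cross-talk is replaced by Gaussian noise of equal power, no separator improves on the infimum over the separating ones (Theorem 5).

The underlying reason is that a long filter can make an ergodic source imitate interference from an independent source (Theorem 1).

Sections II and III give the model and the indices. Section IV analyzes one channel, and Section V analyzes $N$ channels. Section VI gives examples, Section VII compares the results with earlier work, and Section VIII concludes.

## II. Mixing and Demixing Processes

Let $\mathcal A$ be the set of real two-sided filters $w$ with $\|w\|_{\ell^1}=\sum_\tau|w_\tau|<\infty$. With $\jmath=\sqrt{-1}$, we write

$$wy(t)=\sum_\tau w_\tau y(t-\tau),\qquad w(f)=\sum_\tau w_\tau e^{-\jmath2\pi f\tau},\qquad L(w)=\int\log|w(f)|\,df .$$

Integrals over frequency are taken on $|f|\le1/2$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

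Let $\mathcal A^\times$ consist of the filters in $\mathcal A$ whose response has no zero. It is a group by Wiener's lemma. It is also dense in $\mathcal A$: a nonzero finite filter lies in $\mathcal A^\times$ after $w_\tau$ is replaced by $\varrho^\tau w_\tau$, with $\varrho\ne1$ close to one.

The sensors observe $\mathbf x=\mathbf A\mathbf s$, and the separator produces $\mathbf y=\mathbf W\mathbf x$. Both $N\times N$ matrices have entries in $\mathcal A$ and determinant in $\mathcal A^\times$. As $\mathbf W$ varies, $\mathbf G=\mathbf W\mathbf A$ ranges over all such matrices, so we work with $\mathbf y=\mathbf G\mathbf s$.

The following assumption is made throughout.

**(A1)** The sources are mutually independent. Each $s_i$ is strictly stationary and ergodic, with zero mean, finite variance, and a spectral density $S_i$ such that $\log S_i$ is integrable.

The likelihood index uses model densities $q_i=e^{-\rho_i}$. Whenever that index is considered, we also assume the following.

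**(A2)** Each $\rho_i$ is twice continuously differentiable, the functions $\rho_i,\rho_i',\rho_i''$ grow at most polynomially, and the sources have finite moments of all orders.

The last assumption is used only where it is named.

**(A3)** There is a constant $K$ such that $\|vs_i(0)\|_4\le K\|v\|_{\ell^2}$ for all $v\in\mathcal A$ and all $i$.

Condition (A3) holds, for example, when the spectra are bounded and the fourth-order cumulants are absolutely summable.

## III. Two Indices and the Desired Separator

For a random variable $Y$, define $F_i$ and $\kappa_i$ in one of two ways.

- *Entropy index* ($m=1$): $F_i(Y)=H(Y)\in[-\infty,\infty)$ is the differential entropy, and $\kappa_i(Y)\in(0,\infty]$ is the Fisher information.
- *Likelihood index* ($m=2$): $F_i(Y)=E\rho_i(Y)$ and $\kappa_i(Y)=E\rho_i''(Y)$. The choice $\rho_i(u)=u^4/4$, up to a constant, is called *quartic*.

Up to a constant independent of the separator, the index $I^{(m)}$ of [1] is

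$$J(\mathbf G)=\sum_{i=1}^N F_i\big(y_i(0)\big)-L(\det\mathbf G). \tag{2}$$

We fix the labeling of the sources and call $\mathbf G$ *separating* if it is diagonal. For $\mathbf G=\operatorname{diag}(w_i)$, the index is the sum of the single-channel indices

$$J_i(w_i)=F_i\big(w_is_i(0)\big)-L(w_i).$$

Put $\nu_i=\inf_{w\in\mathcal A^\times}J_i(w)$. A separating $\mathbf G$ is *desired* if $J_i(w_i)=\nu_i>-\infty$ for all $i$. Its outputs are the normalized sources of [1].

The definition in [1] formally allows any separator with independent outputs. If the vector process $\mathbf s$ is ergodic, such outputs satisfy (A1) and can be renamed as the sources, so that case is covered too.

For a separating $\mathbf G$, let $\Phi_i=|w_i|^2S_i$, $\kappa_i=\kappa_i(y_i(0))$, and

$$\gamma_i(f)=\kappa_i\Phi_i(f).$$

Condition (1) then reads $\gamma_i\gamma_j>1$. Local minimality always refers to the $\ell^1$ norm.

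We use three standard properties of $F=F_i$. Below, $Z$ always denotes a standard Gaussian variable independent of everything else.

**(P1)** $F$ is concave as a function of the distribution.

**(P2)** Suppose that $Y_n\to Y$ in distribution and $EY_n^2\to EY^2$. For $m=2$, suppose also that every moment of $Y_n$ is bounded in $n$. Then $\limsup F(Y_n)\le F(Y)$.

**(P3)** If $\kappa(Y)$ is finite, then $F(Y+\sqrt\theta Z)\le F(Y)+\frac12\kappa(Y)\theta+o(\theta)$ as $\theta\downarrow0$. For $m=1$, this holds for every $\theta\ge0$ without the remainder.

For $m=2$, these follow from linearity, uniform integrability, and Taylor's formula. For $m=1$, (P2) follows from the lower semicontinuity of relative entropy with respect to a Gaussian law [16]. Property (P3) follows from de Bruijn's identity and the decrease of Fisher information under convolution [10], [11].

## IV. Analysis of a Single Channel

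In this section the subscript $i$ is omitted.

### A. Averages Over Opposite Lags

The first lemma is a case of a classical fact about double ergodic averages [12]. We include its proof.

**Lemma 1:** Let $X$ be a zero-mean stationary ergodic process with finite variance and a spectral density. Put $D_k=(X(k)-X(-k))/\sqrt2$. Then

$$\frac1n\sum_{k=1}^nD_k^2\to EX(0)^2\quad\text{in } L^1 .$$

*Proof:* By the ergodic theorem, it suffices to show that $A_n(X)=n^{-1}\sum_{k=1}^nX(k)X(-k)$ tends to zero in $L^1$.

Let $T$ be the shift, and write $\sigma=\|X(0)\|_2$. Given $\delta>0$, clip $X$ to obtain a bounded process $U$ with $|U|\le|X|$ and $\|U(0)-X(0)\|_2\le\delta$. Then $E|A_n(X)-A_n(U)|\le2\sigma\delta$.

Put $u_k=U(k)U(-k)$ and $Q_d(t)=U(t)U(t+d)$. Stationarity gives

$$E[u_ku_{k+d}]=E[Q_d(0)Q_d(2k+d)].$$

By the mean ergodic theorem for $T^2$, the average of this quantity over $k$ converges. The limit has modulus at most $\|\Pi Q_d(0)\|_2^2$, where $\Pi$ is the orthogonal projection onto the $T^2$-invariant functions.

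Since $T$ is ergodic, that space is spanned by $1$ and at most one function $\chi$ with $\chi\circ T=-\chi$ and $|\chi|=1$. Put $\chi=0$ if there is no such function. Then

$$\|\Pi Q_d(0)\|_2^2=\big(E[U(0)U(d)]\big)^2+\big(E[\chi U(0)U(d)]\big)^2 .$$

For every $V\in L^2$, we have $E[VX(d)]\to0$ as $d\to\infty$. This is the Riemann–Lebesgue lemma, because $X$ has a spectral density. Hence $\limsup_d\|\Pi Q_d(0)\|_2^2\le2\sigma^2\delta^2$.

Van der Corput's lemma [13] states that a bounded sequence in $L^2$ satisfies

$$\limsup_n\Big\|\frac1n\sum_{k=1}^nu_k\Big\|_2^2\le\limsup_d\,\limsup_n\Big|\frac1n\sum_{k=1}^nE[u_ku_{k+d}]\Big| .$$

Thus $\limsup_nE|A_n(X)|\le(2+\sqrt2)\sigma\delta$, and $\delta$ is arbitrary. ∎

We apply the lemma to $X=ay$, where $a(f)$ is a real even trigonometric polynomial. The filters

$$v_k(f)=\sqrt2\,\jmath\,a(f)\sin2\pi kf \tag{3}$$

have real antisymmetric taps and a purely imaginary response. They satisfy $v_ky(0)=D_k$.

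### B. Imitation of Gaussian Noise by a Filter

The next theorem shows that adding independent Gaussian noise, with full credit for its spectrum, never does better than filtering alone.

**Theorem 1:** Let $w\in\mathcal A$, let $P(f)\ge0$ be even and integrable, and put $\theta=\int P$. Then

$$\nu+\frac12\int\log\Big(|w|^2+\frac PS\Big)\le F\big(ws(0)+\sqrt\theta Z\big). \tag{4}$$

*Proof:* Let $y$ be any zero-mean stationary ergodic process with finite variance and spectral density $\Phi$. If $m=2$, let it have all moments. Define

$$\nu(y)=\inf_{w\in\mathcal A^\times}\{F(wy(0))-L(w)\}.$$

Since $\mathcal A^\times$ is a group, $\nu(wy)=\nu(y)+L(w)$ for $w\in\mathcal A^\times$. The proof has three steps.

*Step 1)* We show that every bounded even function $r(f)\ge0$ satisfies

$$\nu(y)+\frac12\int\Big(r-\frac32r^2\Big)\le F\big(y(0)+\sqrt{\theta_r}Z\big),\qquad\theta_r=\int r\Phi. \tag{5}$$

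The Fejér means of $\sqrt r$ converge boundedly almost everywhere. By (P2), we may therefore assume $r=a^2$ with $a$ as in (3).

Take independent fair signs $\epsilon_k$, independent of $y$, and set

$$w_n=1+\frac1{\sqrt n}\sum_{k=1}^n\epsilon_kv_k,\qquad u_n(f)=\sqrt{\frac2n}\sum_{k=1}^n\epsilon_k\sin2\pi kf .$$

Then $|w_n|^2=1+ru_n^2$, so $w_n\in\mathcal A^\times$. The function $b_n=Eu_n^2$ is at most $2$ and tends to $1$ almost everywhere. Also $Eu_n^4\le3b_n^2$. From $\log(1+x)\ge x-x^2/2$, we obtain

$$\liminf_nE\,L(w_n)\ge\frac12\int\Big(r-\frac32r^2\Big). \tag{6}$$

Let $Y_n=y(0)+n^{-1/2}\sum_k\epsilon_kD_k$, with both the signs and the process random. Averaging the definition of $\nu(y)$ over the signs and using (P1) gives

$$\nu(y)+E\,L(w_n)\le F(Y_n). \tag{7}$$

By Lemma 1, $n^{-1}\sum_kD_k^2\to\theta_r$ in $L^1$. Stationarity and finite variance give $\max_{k\le n}D_k^2/n\to0$ in probability. Consequently,

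$$Ee^{\jmath\lambda Y_n}=E\Big[e^{\jmath\lambda y(0)}\prod_{k=1}^n\cos\frac{\lambda D_k}{\sqrt n}\Big]\to e^{-\lambda^2\theta_r/2}\,Ee^{\jmath\lambda y(0)},$$

and $EY_n^2\to Ey(0)^2+\theta_r$. For $m=2$, Khintchine's inequality bounds every moment of $Y_n$ uniformly in $n$. Now (P2), (6), and (7) give (5).

*Step 2)* We improve the integral in (5) by iteration. Let $g$ be a stationary Gaussian process with spectrum $r\Phi$, independent of $y$. It is mixing, so $y+g$ is ergodic.

Apply (5) to $wy$, subtract $L(w)$, and take the infimum over $w\in\mathcal A^\times$. Since $wg(0)$ has variance $\int r|w|^2\Phi$, the result is

$$\nu(y)+\frac12\int\Big(r-\frac32r^2\Big)\le\nu(y+g). \tag{8}$$

Given a bounded even $R\ge0$, use (8) $n$ times with $r=(1+R)^{1/n}-1$. Each use multiplies the spectrum by $1+r$. The accumulated Gaussian noise therefore has spectrum $R\Phi$.

The final value of $\nu$ is at most the value of $F$ for the unfiltered noisy process. Moreover, $nr\ge\log(1+R)$, and $nr^2\to0$ uniformly. Letting $n\to\infty$ gives

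$$\nu(y)+\frac12\int\log(1+R)\le F\big(y(0)+\sqrt{\theta_R}Z\big). \tag{9}$$

*Step 3)* If $w\in\mathcal A^\times$, apply (9) to $y=ws$ with $R=\min(P/\Phi,n)$. Monotone convergence and (P2) give (4).

For general $w$, choose filters in $\mathcal A^\times$ that converge to $w$, and apply (4) to them with $P+\varepsilon S$ in place of $P$. The logarithms converge uniformly, and (P2) controls the right side. Finally, drop $\varepsilon$ from the logarithm and let $\varepsilon\downarrow0$ on the right. ∎

### C. Spectrum of a Normalized Source

**Theorem 2:** Let $w\in\mathcal A^\times$ have finite $J(w)$. Put $y=ws$, $\sigma^2=Ey(0)^2$, and $\delta=J(w)-\nu$.

(a) For either index, $\delta=0$ implies $\gamma(f)\ge1$ almost everywhere.

(b) For the entropy index,

$$\frac12\int_{\{\gamma<1\}}(\gamma-1-\log\gamma)\,df\le\delta. \tag{10}$$

(c) For the quartic index,

$$\Big(\int(1-\gamma)_+\,df\Big)^2\le4(1+3\sigma^4)\,\delta. \tag{11}$$

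*Proof:* The claims are trivial if $\kappa$ or $\delta$ is infinite. Otherwise, (4) gives

$$\frac12\int\log\Big(1+\frac P\Phi\Big)\le\delta+F\big(y(0)+\sqrt\theta Z\big)-F\big(y(0)\big). \tag{12}$$

Let $\Omega=\{\gamma<1\}$ and $A=\int_\Omega(1-\gamma)$.

For (a), take $P=\varepsilon\Phi1_\Omega$. By (P3),

$$|\Omega|\log(1+\varepsilon)\le\varepsilon\int_\Omega\gamma+o(\varepsilon).$$

Hence $A\le0$, so $\Omega$ has measure zero.

For (b), take $P=(1/\kappa-\Phi)_+$ and use (P3) without remainder.

For (c), take $P=\varepsilon\Phi1_\Omega$ again. The increment of $F$ in (12) equals $\frac12\kappa\theta+\frac34\theta^2$, and $\theta\le\varepsilon\sigma^2$. Thus

$$\delta\ge\tfrac12\varepsilon A-\tfrac14\varepsilon^2(1+3\sigma^4).$$

Choosing $\varepsilon=A/(1+3\sigma^4)$ gives (11). ∎

An iterative algorithm may reach only a local minimum of the single-channel index. To cover this case, call $w$ *regular* if either of the following holds:

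- $m=2$;
- $m=1$, and $ws(0)$ has a density $e^{-\rho}$ such that $\rho$ and $s$ satisfy (A2).

Define the *margin* of $w$ by

$$\mu=\liminf_{v\to0}\frac{2\,[J((1+v)w)-J(w)]}{\|v\|_{\ell^2}^2},$$

where $v\ne0$ tends to zero in $\ell^1$ through antisymmetric filters ($v_{-\tau}=-v_\tau$). Every local minimizer has $\mu\ge0$.

**Theorem 3:** If $w\in\mathcal A^\times$ is regular, then $\gamma(f)\ge1+\mu$ almost everywhere.

*Proof:* Let $m=2$, let $\mu'<\mu$, and take $v_k$ from (3). Since $v_k(f)$ is imaginary,

$$L(1\pm\varepsilon v_k)=\tfrac12\varepsilon^2\|v_k\|_{\ell^2}^2+O(\varepsilon^4).$$

For fixed $k$, the average of $J((1\pm\varepsilon v_k)w)-J(w)$ over the two signs is therefore

$$\frac{\varepsilon^2}2\Big(E[\rho''(y(0))D_k^2]-\|v_k\|_{\ell^2}^2\Big)+o(\varepsilon^2). \tag{13}$$

It follows that $E[\rho''(y(0))D_k^2]\ge(1+\mu')\|v_k\|_{\ell^2}^2$.

Now average over $k\le n$. The averages in Lemma 1 are bounded in $L^4$ by (A2), so they converge in $L^2$. Also $\|v_k\|_{\ell^2}^2\to\int a^2$. Hence

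$$\int a^2(\gamma-1-\mu')\ge0 .$$

Letting $a$ converge boundedly to the indicator of an arbitrary symmetric set proves the claim.

For $m=1$, every $Y$ satisfies $H(Y)\le E\rho(Y)$, with equality at $Y=y(0)$. Thus (13) is an upper bound for the corresponding average, which is all that the argument needs. Integration by parts shows that $E\rho''(y(0))$ is the Fisher information. ∎

## V. Analysis of $N$ Channels

### A. Local Minimality

We first bound from below the cost of weak independent interference. For the entropy, expansions of this kind are known under smoothness conditions [15]. The one-sided version below needs only finite Fisher information.

**Lemma 2:** For each $n$, let $U_n$ and $c_n$ be independent, with $Ec_n=0$. Suppose that $U_n\to Y$ in $L^2$ and $c_n\to0$ in $L^4$. For $m=1$, suppose that $H(U_n)$ and $\kappa(Y)$ are finite. For $m=2$, suppose that both convergences hold in every $L^p$. Then

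$$F(U_n+c_n)-F(U_n)\ge\tfrac12\kappa(Y)Ec_n^2-o(\|c_n\|_4^2). \tag{14}$$

*Proof:* We omit the subscript $n$. For $m=2$, the linear Taylor term has mean zero. The left side of (14) is therefore

$$\int_0^1(1-\tau)\,E[\rho''(U+\tau c)c^2]\,d\tau .$$

Replacing $\rho''(U+\tau c)$ by $\rho''(U)$ changes this by at most

$$\sup_\tau\|\rho''(U+\tau c)-\rho''(U)\|_2\,\|c\|_4^2=o(\|c\|_4^2).$$

Independence and $E\rho''(U)\to\kappa(Y)$ give (14).

For $m=1$, the left side is the mutual information between $c$ and $U+c$. By the Donsker–Varadhan inequality [16] and $\log x\le x-1$, it is at least

$$E\,\ell(c,U+c)-E\big[e^{\ell(c',U+c)}-1\big]$$

for every bounded measurable $\ell$. Here $c'$ is a copy of $c$ independent of $(U,c)$.

Take $\ell(c,u)=c\,1_{\{|c|\le1\}}\psi(u)$, with $\psi$ smooth and compactly supported. Since $Ec=0$, the truncation changes the first two moments of $c$ by at most $E|c|^3$. Taylor's formula then turns the bound into

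$$Ec^2\Big(E\psi'(U)-\tfrac12E\psi(U+c)^2\Big)+O(E|c|^3)=\tfrac12Ec^2\,E[2\psi'(Y)-\psi(Y)^2]+o(\|c\|_4^2).$$

Let $p$ be the density of $Y$, and let $\varphi=-p'/p$. Integration by parts gives

$$E[2\psi'(Y)-\psi(Y)^2]=\kappa(Y)-E[(\psi-\varphi)(Y)^2].$$

The last term can be made arbitrarily small by the choice of $\psi$. ∎

Call two sources $i\ne j$ *tied* if $\operatorname{ess\,inf}_f\max(\gamma_i,\gamma_j)=1$. For continuous spectra with $\gamma_i,\gamma_j\ge1$, this means that $\gamma_i(f)=\gamma_j(f)=1$ at a common frequency. We can now state the improvement of [1, Theorems 3 and 4].

**Theorem 4:** Assume (A3). Let $\mathbf G^*=\operatorname{diag}(w_i)$, where each $w_i$ is either a global minimizer or a regular local minimizer of $J_i$. Suppose that $J_i(w_i)$ and $\kappa_i$ are finite. For a perturbation $\mathbf V$, put

$$\beta^2=\sum_{i\ne j}\|V_{ij}\|_{\ell^2}^2,\qquad d(\mathbf V)=J((\mathbf I+\mathbf V)\mathbf G^*)-J(\mathbf G^*).$$

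Then the following hold as the entries of $\mathbf V$ tend to zero in $\ell^1$.

(a) In all cases, $d(\mathbf V)\ge-o(\beta^2)$.

(b) If no two sources are tied, there is $c_0>0$ such that $d(\mathbf V)\ge c_0\beta^2$ for all sufficiently small $\mathbf V$. In particular, $\mathbf G^*$ is a local minimum of $J$.

(c) No two sources are tied if at least $N-1$ of the $w_i$ are regular with positive margin. If all are regular, with margins at least $\mu>0$, then

$$d(\mathbf V)\ge\frac\mu2\sum_{i\ne j}\frac{\kappa_i}{\kappa_j}\|V_{ij}\|_{\ell^2}^2-o(\beta^2). \tag{15}$$

*Proof:* Theorems 2 and 3 give $\gamma_i\ge1$ almost everywhere, and hence $\kappa_i>0$. Write

$$y_i=w_is_i,\qquad U_i=(1+V_{ii})y_i(0),\qquad c_i=\sum_{j\ne i}V_{ij}y_j(0).$$

Define $\mathbf B$ by $B_{ii}=0$ and $B_{ij}=V_{ij}/(1+V_{ii})$ for $i\ne j$. Since $\det(\mathbf I+\mathbf V)=\det(\mathbf I+\mathbf B)\prod_i(1+V_{ii})$,

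$$\begin{aligned}d(\mathbf V)={}&\sum_i\big[J_i((1+V_{ii})w_i)-J_i(w_i)\big]\\&+\sum_i\big[F_i(U_i+c_i)-F_i(U_i)\big]-L(\det(\mathbf I+\mathbf B)).\end{aligned} \tag{16}$$

For small $\mathbf V$, each term of the first sum is nonnegative. This also shows that $F_i(U_i)$ is finite.

*Step 1)* The variables $U_i$ and $c_i$ are independent, and (A3) gives $\|c_i\|_4=O(\beta)$. By Lemma 2, the second sum in (16) is at least

$$\frac12\sum_{i\ne j}\int\kappa_i\Phi_j|V_{ij}|^2-o(\beta^2).$$

*Step 2)* Since $\mathbf B$ has zero diagonal,

$$\log|\det(\mathbf I+\mathbf B)|=-\operatorname{Re}\sum_{i<j}B_{ij}B_{ji}+O\Big(\sum_{i\ne j}|B_{ij}|^3\Big).$$

Also $B_{ij}=V_{ij}(1+o(1))$ uniformly in $f$. Therefore,

$$-L(\det(\mathbf I+\mathbf B))\ge-\sum_{i<j}\int|V_{ij}||V_{ji}|-o(\beta^2).$$

*Step 3)* Put $x_{ij}=\sqrt{\kappa_i/\kappa_j}\,|V_{ij}|$. The two bounds combine into

$$d(\mathbf V)\ge\frac12\sum_{i<j}\int\Big[(\gamma_j-1)x_{ij}^2+(\gamma_i-1)x_{ji}^2+(x_{ij}-x_{ji})^2\Big]-o(\beta^2). \tag{17}$$

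All three terms of the integrand are nonnegative, which proves (a).

If there is no tie, then at almost every frequency one of $\gamma_i-1$ and $\gamma_j-1$ exceeds a fixed positive number. The integrand then dominates a fixed positive multiple of $x_{ij}^2+x_{ji}^2$, which proves (b).

Part (c) follows from (17) and Theorem 3. ∎

### B. A Global Inequality

A desired separator need not exist, as Section VI shows. The next result does not require one.

For an arbitrary $\mathbf G$, let $c_i=\sum_{j\ne i}G_{ij}s_j(0)$ be the cross-talk in output $i$. Replacing it by Gaussian noise of equal power gives the modified index

$$\tilde J(\mathbf G)=\sum_iF_i\big(G_{ii}s_i(0)+\|c_i\|_2Z\big)-L(\det\mathbf G).$$

It coincides with $J$ when $\mathbf G$ is separating. Let $\boldsymbol\Psi=\mathbf G\operatorname{diag}(S_i)\mathbf G^\dagger$ be the spectral matrix of the outputs, and put

$$\Delta(\mathbf G)=\frac12\int\log\frac{\prod_i\Psi_{ii}}{\det\boldsymbol\Psi},\qquad\nu_*=\sum_i\nu_i .$$

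Hadamard's inequality gives $\Delta\ge0$. The number $\nu_*$ is the infimum of $J$ over the separating systems.

**Theorem 5:** For either index and every $\mathbf G$,

$$\tilde J(\mathbf G)\ge\nu_*+\Delta(\mathbf G). \tag{18}$$

The original index consequently satisfies the following bounds.

(a) For the quartic index and every $\mathbf G$,

$$J(\mathbf G)\ge\nu_*+\Delta(\mathbf G)+\frac14\sum_i\operatorname{cum}_4(c_i).$$

(b) For $m=2$ with $|\rho_i'''|\le C$ and every $\mathbf G$,

$$J(\mathbf G)\ge\nu_*+\Delta(\mathbf G)-\frac C2\sum_iE|c_i|^3 .$$

(c) Assume (A3), and fix diagonal entries $G_{ii}\in\mathcal A^\times$ with $\kappa_i(G_{ii}s_i(0))$ finite. For either index, as the off-diagonal entries tend to zero in $\ell^1$,

$$J(\mathbf G)\ge\nu_*+\Delta(\mathbf G)-o\Big(\sum_{i\ne j}\|G_{ij}\|_{\ell^2}^2\Big).$$

*Proof:* Apply Theorem 1 to source $i$, with $w=G_{ii}$ and $P=\sum_{j\ne i}|G_{ij}|^2S_j$. This gives

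$$\nu_i+\frac12\int\log\frac{\Psi_{ii}}{S_i}\le F_i\big(G_{ii}s_i(0)+\|c_i\|_2Z\big).$$

Sum over $i$ and subtract $L(\det\mathbf G)=\frac12\int\log(\det\boldsymbol\Psi/\prod_iS_i)$. All these integrals are finite by (A1), and (18) follows.

It remains to compare $J$ with $\tilde J$. The variables $c_i$ and $\|c_i\|_2Z$ have the same first two moments, and both are independent of $G_{ii}s_i(0)$.

In case (a), expanding the fourth power gives $J-\tilde J=\frac14\sum_i\operatorname{cum}_4(c_i)$.

In case (b), Taylor's formula bounds the difference in channel $i$ by

$$\frac C6\Big(E|c_i|^3+\sqrt{8/\pi}\,\|c_i\|_2^3\Big)\le\frac C2E|c_i|^3 .$$

Case (c) follows from Lemma 2, (P3), and (A3). ∎

Thus, in these cases, any advantage of a mixing system over the separating infimum is of higher than second order in the cross-talk.

## VI. Examples

The first two examples use the quartic index, as does the experiment in [1].

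### A. Sources With a Fluctuating Amplitude

Let $s(t)=\xi(t)e(t)$, where $e$ is an i.i.d. sequence of fair signs. The amplitude $\xi$ is stationary, positive, two-valued, and independent of $e$, with $E\xi^2=1$ and $E\xi^4=M>1$. At each step it is kept with probability $\lambda>0$ and is otherwise redrawn from its marginal law.

The source is white but dependent, and it is ergodic if $\lambda<1$. With $\Gamma(k)=1+(M-1)\lambda^{|k|}$,

$$E\big(ws(0)\big)^4=M\sum_kw_k^4+3\sum_{k\ne l}\Gamma(k-l)w_k^2w_l^2. \tag{19}$$

The constant filter $w^0=M^{-1/4}$ is a stationary point of the single-channel index, with $\gamma\equiv3/M$. Its second variation along $(1+v)w^0$ is

$$\sum_k\frac{3\Gamma(k)}Mv_k^2+\sum_kv_kv_{-k}, \tag{20}$$

where $v_k$ now denotes the $k$th tap of $v$. Three cases arise.

*1) $M<3$ and $\lambda<1$.* The right side of (19) is at least $M\|w\|_{\ell^2}^4$, and $L(w)\le\log\|w\|_{\ell^2}$. Hence $w^0$ is a global minimizer. By (19), its margin is $\inf_k3\Gamma(k)/M-1=3/M-1$. Theorem 3 therefore holds with equality, and Theorem 4 gives stability for any number of such sources.

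*2) $M>3$ and $\lambda<1$.* Every filter gives $Ey(0)^4>3\sigma^4=\int\gamma$. At a local minimizer, stationarity with respect to scale gives $Ey(0)^4=1$. Then $\int\gamma<1$, contradicting Theorem 3. So there is no local minimizer at all.

Nevertheless, (20) is positive definite on the lags $|k|\le n$ whenever $3\Gamma(n)>M$. A normalization with short filters can thus stop at $w^0$, where (1) fails.

*3) $M>3$ and $\lambda=1$.* The source is not ergodic. By (19), $w^0$ is again a global minimizer, although $\gamma=3/M<1$. For two independent copies, rotating the outputs by an angle $\alpha$ changes the index by $-(1-3/M)\sin^2\alpha\cos^2\alpha$. Ergodicity therefore cannot be removed from Theorems 2–4.

### B. Nonexistence Close to a Linear Source

Let $h$ be the ideal band-pass filter of a symmetric band $\Omega$ of positive measure. Let $u$ be a bounded i.i.d. sequence, independent of $e$, with zero mean, unit variance, and fourth cumulant $k_4>0$. Put

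$$s=(1-h)e+hu .$$

This source is white and satisfies (A1) and (A2). Its mean-square distance from the binary i.i.d. source $e$ is $2|\Omega|$, which can be arbitrarily small.

Suppose that $w$ is a local minimizer, and put $y=ws$. Stationarity gives $E[y(0)^3\,vy(0)]=\int v(f)\,df$ for all $v\in\mathcal A$. By continuity in $\ell^2$, this also holds for $v=h$. Expanding the left side into cumulants yields

$$\int_\Omega\gamma+k_4\sum_\tau(hw)_\tau^4=|\Omega| .$$

The sum is positive, so this contradicts Theorem 3. Hence no desired separator exists, even in the local sense.

### C. Tied Sources

Let $s_1=e$, with $q_1$ the standard Gaussian density. Let $s_2$ be i.i.d. Gaussian with variance $\sigma^2=1/\sqrt3$, with $q_2$ quartic. Since $L(w)\le\log\|w\|_{\ell^2}$, the system $\mathbf G^*=\mathbf I$ is desired for this labeling, and $\gamma_1\equiv\gamma_2\equiv1$. However,

$$\mathbf G=\begin{bmatrix}\cos\alpha&-\sigma^{-1}\sin\alpha\\ \sigma\sin\alpha&\cos\alpha\end{bmatrix}\quad\text{gives}\quad J(\mathbf G)-J(\mathbf I)=-\frac16\sin^4\alpha .$$

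So the exception in Theorem 4(b) is needed. The loss is of fourth order, in agreement with Theorem 4(a).

## VII. Discussion

The closest earlier result is [1]. The quadratic form behind (17) is the one found there, and the relative perturbation $\mathbf I+\mathbf V$ follows [2]. In [1], condition (1) is derived for periodic processes and then passed to the limit. Theorem 4 treats infinite filters directly and, for a desired separator of the entropy index, needs no smoothness beyond finite Fisher information. Its main addition is that the nonstrict form of (1) is a conclusion instead of a hypothesis.

For i.i.d. normalized sources, [1] already observed that (1) is automatic, using the Cramér–Rao inequality and the conditions of [5]. For a dependent source, the Cramér–Rao inequality gives only the average bound $\int\gamma\ge1$. Theorems 2 and 3 give the bound at almost every frequency. Other work handles dependent sources by changing the index, through temporal models [7] or higher-order cumulants [8], [9]. Our results concern the unchanged indices.

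Several tools are borrowed. Lemma 1 comes from Furstenberg's theory [12], and the Gaussian limit obtained from random signs is in the manner of Salem and Zygmund [14]. The use of rapidly oscillating perturbations parallels necessary conditions and relaxation in the calculus of variations [17]. The noise spectrum used for (10) is the usual water-filling choice. To our knowledge, Theorem 1 and its consequences for BSS are new.

The results also change the reading of the experiment in [1]. That experiment uses two ergodic binary Markov sources with the same law. It reports that the left side of (1), which then equals $\gamma(f)^2$, falls below one for strong dependence. Taking those values as exact, Theorem 3 shows that the computed normalization is not a local minimum over all two-sided filters. The observed instability is then that of a point that is not a desired separator. Section VI-A shows how short filters can produce such a point. We do not determine whether a desired separator exists for those Markov sources.

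Finally, as in [1], stability here means local minimality of the expected index. No claim is made about the convergence of a particular on-line algorithm.

## VIII. Conclusion

For ergodic sources satisfying our assumptions and filters of unrestricted length, optimal normalization of each source implies the nonstrict stability condition of Ohata and Matsuoka. With a fourth-moment bound and finite curvature constants, a desired separator is a local minimum whenever no two sources are tied. Apart from ties, the obstacle for nonlinear sources is therefore that an optimal normalization may not exist or may not be reached. Characterizing the sources for which it exists remains open.
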